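\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem*{remark}{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbf E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\eqd}{\overset{d}{=}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{Minimal de Finetti-type representations of hierarchically exchangeable arrays on finite DAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}
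\maketitle

\begin{abstract}
Lee represented the jointly exchangeable arrays on a finite directed acyclic graph (DAG) by independent uniform random variables. We show that every such array with values in a standard Borel space, taken together with an independent random choice of representatives for equivalent indices, has a smallest hierarchical latent variable model. Every representation factors through this model, and the model is unique up to isomorphism. We compute the conditional entropy of each of its latent variables from the law of the array. In the separately exchangeable case there are no representatives to choose. In the joint case an example shows that they cannot always be left out.
\end{abstract}

\section{Introduction}

\emph{Joint DAG exchangeability}, introduced by Lee \cite{Lee20}, is a distributional symmetry of arrays whose indices carry one label for each vertex of a DAG. It includes the separate and joint exchangeability of \cite{Ald81,Hoo79}, the hierarchical exchangeability of \cite{AP14}, and the DAG exchangeability of \cite{JLSY21}; see also \cite{CrT18b,Jun26}. Lee's main theorem writes every such array as a function of independent uniform variables. We strengthen this existence theorem to a classification. Under the same hypotheses, once a random choice of representatives for equivalent indices is adjoined to the array, there is a smallest representation, and it is unique up to isomorphism.

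In statistical models the uniform variables are read as latent features of rows, blocks, pairs and so on. An existence theorem does not justify this reading, since very different features can produce the same law. One wants to know which part of the latent structure is determined by the law, and how large each feature has to be.

Throughout, $G$ is a finite DAG, identified with the partial order on its vertices. A subset of a partially ordered set is \textbf{closed} if it is downward closed. We write $\cA_G$ for the family of closed subsets of $G$, and $C_v=\{u:u\le v\}$. A \textbf{$G$-permutation} is a bijection of $\N^G$ such that, for each $C\in\cA_G$, two indices agree on $C$ exactly when their images do. It acts on every $\N^C$. A \textbf{local isomorphism} is an order isomorphism $\kappa:C_v\to C_w$. It sends $\beta\in\N^{C_v}$ to $\kappa\beta=\beta\circ\kappa^{-1}$.

A \textbf{consistent local isomorphism class} (CLIC) is a set $K$ of local isomorphisms that contains the identities, is closed under inversion, composition and restriction, and contains each local isomorphism that agrees at every vertex with some member of $K$. Give $v$ and $w$ the same \textbf{color} if a member of $K$ maps $v$ to $w$. Then $K$ is exactly the set of color-preserving local isomorphisms. We call $K$ \textbf{trivial} if it consists of identities. This is the case of separate exchangeability.

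\begin{defi}[\cite{Lee20}]
For $C\in\cA_G$, let $\N_K^C$ consist of the $\alpha\in\N^C$ such that $\kappa(\alpha|_{C_v})\ne\alpha|_{C_w}$ for every nonidentity $\kappa:C_v\to C_w$ in $K$ with $v,w\in C$. Put $I_K^G=\bigcup_C\N_K^C$. Indices $\alpha,\beta\in I_K^G$ are \textbf{equivalent} if there is a bijection $\phi$ between their domains such that each $\alpha|_{C_v}$ is sent to $\beta|_{C_{\phi(v)}}$ by a member of $K$. The class of $\alpha$ is written $[\alpha]$.

A $G$-permutation $\tau$ is \textbf{$K$-commuting} if $\tau\kappa\beta=\kappa\tau\beta$ for all $\kappa:C_v\to C_w$ in $K$ and $\beta\in\N_K^{C_v}$. An array $X=(X_\alpha:\alpha\in\N_K^G)$ is \textbf{$(G,K)$-exchangeable} if $(X_{\tau\alpha})_\alpha\eqd X$ for all such $\tau$.
\end{defi}

All random variables take values in standard Borel spaces, and the probability space is enlarged when necessary. Inclusions of $\sigma$-fields, and statements that one variable is a function of another, are understood modulo null sets.

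\begin{thm}[{\cite[Theorem 2.6]{Lee20}}]\label{thm:lee}
An array $X$ is $(G,K)$-exchangeable if and only if there are a measurable function $f$ and independent uniform variables $U_{[\beta]}$, one for each class, such that almost surely
\begin{equation}\label{eq:lee}
X_\alpha=f\big(U_{[\alpha|_C]}:C\in\cA_G\big),\qquad\alpha\in\N_K^G.
\end{equation}
\end{thm}

\begin{example}
The closest earlier results on the choice of $f$ concern DAGs without edges.
\begin{itemize}
\item[(a)] \emph{Sequences.} In de Finetti's theorem the directing random measure is a canonical global latent variable.
\item[(b)] \emph{Graphs.} Every graphon is a pull-back of a twin-free graphon, which is determined up to isomorphism by the law of the random graph \cite{BCL10,Jan13}. Vershik \cite{Ver02} has a similar classification of functions of several variables, that is, of arrays whose latent variables each carry a single index.
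\item[(c)] \emph{Higher dimensions.} The equivalence theorem of Hoover and Kallenberg \cite[Theorem 7.28]{Kal05} says that two functions give the same law when they agree after each is composed with suitable measure-preserving maps; see \cite{ES12} for hypergraphs. This provides a common \emph{extension} of two representations. It provides neither a common quotient nor a preferred representation. Whether all variables of low order can be left out is studied in \cite{CR23,CoT24}.
\end{itemize}
We know of no earlier analogue of (b) for general arrays of dimension three or more, even separately exchangeable ones.
\end{example}

Two natural attempts to find a canonical representation fail.

\begin{example}\label{ex:parity}
All the factors below are independent uniform signs, and $K$ is trivial.
\begin{itemize}
\item[(a)] One may take as the latent variable at $\beta$ a generator of the events of $X$ that are invariant under the stabilizer of $\beta$. These are the symmetry variables of \cite{Lee20}. Let $X_{ij}=\xi_i\eta_j$. By the Hewitt--Savage argument, an event invariant under the stabilizer of row $i$ lies in $\sigma(\xi_i)$. But $\xi_i$ is independent of $X$, as one sees by changing all signs. So the global, row and column symmetry variables are constant. Theorem 2.9 and Proposition 2.10 of \cite{Lee20}, as stated in the preprint, would then make the entries independent, whereas $X_{11}X_{12}X_{21}X_{22}=1$. We do not use those statements, and our argument includes a proof of Theorem \ref{thm:lee}.
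\item[(b)] One may start from a representation and merge values of a variable that give the same section of $f$. Let $X_{ijk}=a_i\xi_{ij}\eta_{ik}\zeta_{jk}$. No two signs can be merged, yet $a_i$ is superfluous: it can be absorbed into $\xi_{ij}$ or into $\eta_{ik}$. If we intersect the $\sigma$-fields of these two smaller representations index by index, only $\zeta$ survives among the variables with at most two indices.
\end{itemize}
\end{example}

Thus a smallest representation cannot in general be a function of $X$, and passing to it involves choices. Our objective is to show that the choices can be made consistently and do not affect the result. The precise statements are in the next section.

\section{Settings and Main Results}

\subsection{Main Results}

We first replace the index set by a partially ordered set. Write $\dn x=\{y:y\le x\}$ and $\partial x=\dn x\setminus\{x\}$. An \textbf{embedding} of colored posets is a color-preserving order isomorphism onto a closed subset. Points $x,y$ are \textbf{siblings} if they have the same color and $\partial x=\partial y$.

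\begin{defi}
A \textbf{hierarchy} is a countable colored poset $M$ in which every $\dn x$ is finite and the following holds. For each $x\in M$ and each embedding $e:\partial x\to M$, infinitely many points $y$ of the color of $x$ satisfy $\partial y=e(\partial x)$.
\end{defi}

Every embedding of a finite closed subset of $M$ into $M$ extends to an automorphism (Lemma \ref{lem:extend}). The next lemma is proved in Appendix \ref{app:dictionary}.

\begin{lem}\label{lem:dictionary}
For each $(G,K)$ there is a hierarchy $M$ and an identification of $\N_K^C$, $C\in\cA_G$, with the set of embeddings $C\to M$, compatible with restriction. Two indices are equivalent exactly when they have the same image. The $K$-commuting permutations induce the same maps of $I_K^G$ as the automorphisms of $M$.
\end{lem}

The image of an index will be called a \textbf{cell}. Cells correspond to the classes $[\beta]$, and a closed subset of a cell is a cell.

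An \textbf{array} on a hierarchy $M$ is a family $Y=(Y_i:i\in I)$, where $I$ is a countable set on which $\Aut(M)$ acts. Each $i$ has a finite closed \textbf{support} $s(i)$. We require that $s(\tau i)=\tau s(i)$, and that $\tau i=i$ when $\tau$ fixes $s(i)$ pointwise. The support of $\beta\in I_K^G$ is its image. The array is \textbf{exchangeable} if its law is invariant under $\Aut(M)$. A \textbf{subarray} is the restriction to an invariant subset of $I$. We write
\[
Y_A,\qquad Y_{\le A},\qquad Y_{<A},\qquad Y_{\ngeq A}
\]
for the families of entries whose support, respectively, equals $A$, is contained in $A$, is properly contained in $A$, and does not contain $A$. The notation $Y_{\le L}$ is also used for infinite closed $L$.

\begin{defi}\label{def:model}
An exchangeable array $Y$ is \textbf{Markov} if for every finite closed $A$,
\begin{equation}\label{eq:markov}
Y_A\ind Y_{\ngeq A}\mid Y_{<A}.
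\end{equation}
An array $X$ is a \textbf{local function} of $Y$ if $(X,Y)$ is exchangeable and each $X_A$ is a function of $Y_{\le A}$. A \textbf{model} of $X$ is a Markov array $Y=(Y_\beta:\beta\in I_K^G)$ of which $X$ is a local function. It is \textbf{reduced} if for every cell $A$,
\[
\sigma(Y_A)\subseteq\sigma(X,Y_{\ngeq A}).
\]
\end{defi}

A model is a hierarchical sampling scheme, as in \cite{Aus08}: each $Y_A$ is drawn from a kernel that depends on $Y_{<A}$, and $X$ is then read off. By exchangeability a local function is given by one measurable map for each domain $C\in\cA_G$. The array $U$ in \eqref{eq:lee} is a model. Reducedness is the analogue of twin-freeness; see the remark after Lemma \ref{lem:average}.

Fix a linear order on $\cA_G$. A \textbf{representative} of a cell $A$ is an index with image $A$ whose domain is the first member of $\cA_G$ isomorphic to $A$. The finite group $\Aut(A)$ permutes the representatives simply transitively. A \textbf{frame} $R$ is a random choice of a representative $R_A$ for every cell. We regard it as an array of indicators on $I_K^G$. The frame is \textbf{uniform} if the choices are independent and uniformly distributed. Random orderings of this kind are used in \cite{CrT18a,CoT24}. When $K$ is trivial, each cell has one representative, and $R$ can be deleted from all statements below.

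\begin{thm}\label{thm:main}
Let $G$ be a finite DAG, $K$ a CLIC, and $X$ a $(G,K)$-exchangeable array with values in a standard Borel space. Let $R$ be a frame such that $(X,R)$ is exchangeable, for instance a uniform frame independent of $X$.
\begin{itemize}
\item[(a)] \emph{Existence.} The array $(X,R)$ has a reduced model.
\item[(b)] \emph{Minimality.} Let $S$ be a reduced model and $Y$ any model of $(X,R)$. Then there is a local function $S'$ of $Y$ with $(X,R,S')\eqd(X,R,S)$. Moreover, $S'_A\ind Y_{\ngeq A}\mid S'_{<A}$ for every cell $A$.
\item[(c)] \emph{Uniqueness.} If $Y$ is also reduced, then $Y$ is a local function of $S'$. Thus any two reduced models are isomorphic, by local maps that preserve $(X,R)$.
\end{itemize}
\end{thm}

We call $S$ the \textbf{canonical model}. The last assertion of (b) says that, for almost every value of $Y_{<A}$, the map $Y_A\mapsto S'_A$ carries the kernel of $Y$ onto the kernel of $S$. So among models of $(X,R)$, the canonical one has the coarsest latent probability space at all cells at once. For trivial $K$, the theorem is a bijection between exchangeable laws and isomorphism classes of reduced models. In Example \ref{ex:parity}(b), the array $(a_i\xi_{ij},\eta_{ik},\zeta_{jk})$ is a canonical model.

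In terms of \eqref{eq:lee}, we obtain the following.

\begin{cor}\label{cor:lee}
Let $X$ be $(G,K)$-exchangeable and $R$ an independent uniform frame. Let $S$ be the canonical model of $(X,R)$, and write $X=x(S)$. Then $X$ has a representation \eqref{eq:lee}. For every such representation, with $U$ taken independent of $R$, there is a local function $\theta(R,U)\eqd S$ such that $X=x(\theta(R,U))$ almost surely.
\end{cor}

The size of the canonical model can be found from the law of $X$ alone. Let $I(\cdot\,;\cdot\mid\cdot)$ denote conditional mutual information. Let $H(\xi\mid\zeta)$ be the expected Shannon entropy of the conditional law of $\xi$ given $\zeta$, where a law that is not purely atomic has infinite entropy. For a cell $A$, put
\[
h_A(X)=\sup\big\{I(X_{\le B};X_{\le B'}\mid X_{\ngeq A}):\ B,B'\text{ finite and closed},\ B\cap B'=A\big\}.
\]

\begin{thm}\label{thm:entropy}
Let $X$ be $(G,K)$-exchangeable and $A$ a cell. Every model $Y$ of $X$ satisfies $H(Y_A\mid Y_{<A})\ge h_A(X)$, with equality if $Y$ is reduced. If $R$ is an independent uniform frame, the canonical model $S$ of $(X,R)$ satisfies
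\[
H(S_A\mid S_{<A})=h_A(X)+\log|\Aut(A)|.
\]
\end{thm}

The last term is the entropy of $R_A$. The next example shows that the frame cannot be removed from Theorem \ref{thm:main}. We do not characterize the individual arrays for which it can be.

\begin{example}\label{ex:frame}
Take the block matrix DAG of \cite{JLSY21,Lee20}, with two vertices $u,v$ below two vertices $r,c$, and let $K$ contain all local isomorphisms. The points of $M$ are the $i\in\N$ and the pairs $(\{i,j\},k)$ with $i\ne j$. With $V_{\{i,j\},k}$ independent and uniform in $\Z/4\Z$, put
\[
X_{ij,k\ell}=V_{\{i,j\},k}+V_{\{i,j\},\ell}+2\cdot\mathbf 1\{i>j\},\qquad i\ne j,\ k\ne\ell.
\]
Adding $1$ to all the $V_{\{i,j\},k}$ has the same effect as reversing the comparison of $i$ and $j$. Hence the order of $\N$ may be replaced by any tournament without changing the law, and $X$ is exchangeable.

We claim that no model $S$ of $X$ has $S_{\le\{i,j\}}$ constant. Suppose otherwise, and fix $i<j$. Let $B_k=\dn(\{i,j\},k)$. The variables $Z_k=S_{B_k}$ are i.i.d. An automorphism that exchanges $i,j$ and fixes the points above them acts on each $Z_k$ by the same measure-preserving involution $\iota$. Put $\chi_{k\ell}=\exp(\frac{\pi}{2}\sqrt{-1}\,X_{ij,k\ell})$. Then
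\[
\chi_{12}\chi_{34}=\chi_{13}\chi_{24}.
\]
So $\chi_{12}$ is a function both of $S_{\le B_1\cup B_2}$ and of $S_{\ngeq B_1\cup B_2}$. By \eqref{eq:markov} and exchangeability, $\chi_{k\ell}=w(Z_k,Z_\ell)$ for a symmetric function $w$ of modulus one. Fixing typical values of $Z_3,Z_4$ in the displayed identity shows that $w$ is a product. By symmetry, $w(z,z')=\psi(z)\psi(z')$ almost everywhere, with $|\psi|=1$. Since $X_{ji,k\ell}=X_{ij,k\ell}+2$, we have $w(\iota z,\iota z')=-w(z,z')$. Thus $\psi\circ\iota=\lambda\psi$ for a constant with $\lambda^2=-1$. This contradicts $\iota^2=\mathrm{id}$.

Different blocks $\{i,j\}$ of $X$ are independent, as are parts of one block that use disjoint sets of inner labels. Hence $h_A(X)=0$ for $A\subseteq\{i,j\}$. By Theorem \ref{thm:entropy} and the claim, $X$ has no reduced model.

Nor is there a model through which all models of $X$ factor. Using a uniform random tournament gives a model that is constant at $\emptyset$ and $\{i\}$. Using the order of independent uniform variables $U_i$ gives one that is constant at $\{i,j\}$. By \eqref{eq:kernel} below, a common factor would have $S_{\le\{i,j\}}$ constant.
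\end{example}

\subsection{Markov arrays associated to jointly DAG-exchangeable arrays}

The results follow from two propositions. The first says that further exchangeable information on sets not containing $A$ is of no help in predicting an array. A closed set $L\subseteq M$ is \textbf{full} if it contains infinitely many siblings of every $x\in M$ with $\partial x\subseteq L$. The set $M$ is full. If $L$ is full and $A\subseteq L$ is finite and closed, Lemma \ref{lem:extend} gives an isomorphism $M\to L$ fixing $A$. Under it, $Y_{\le L}$ is a copy of $Y$ for every exchangeable $Y$.

\begin{prop}\label{prop:shell}
Let $X$ be a subarray of an exchangeable array $T$ on a hierarchy. Let $A$ be a finite closed subset of a full set $L$. Then
\[
X_{\le L}\ind T_{\ngeq A}\mid (X_{\le L})_{\ngeq A}.
\]
\end{prop}

For a subarray $Y$ of a Markov array $T$, define
\[
\cJ_A(Y)=\sigma(T_{\le A})\cap\sigma(Y,T_{\ngeq A}).
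\]
By Lemma \ref{lem:average}, these are the events of $(Y,T_{\ngeq A})$ that are invariant under the pointwise stabilizer of $A$. This adapts the symmetry variables of \cite{JLSY21,Lee20}. The difference is that the other latent variables are included along with the observed array.

\begin{cor}\label{cor:sufficient}
If $Y$ is a Markov subarray of a Markov array $T$, then for every finite closed $A$,
\begin{align}
&Y_A\ind T_{\ngeq A}\mid Y_{<A},\label{eq:kernel}\\
&T_A\ind (Y,T_{\ngeq A})\mid (Y_A,T_{<A}).\label{eq:sufficient}
\end{align}
In particular, $\cJ_A(Y)=\sigma(Y_A,T_{<A})$.
\end{cor}

\begin{proof}
Proposition \ref{prop:shell} with $L=M$, and the Markov property of $Y$, give \eqref{eq:kernel}. The Markov property of $T$ gives $T_A\ind T_{\ngeq A}\mid(Y_A,T_{<A})$. List the finite closed proper supersets of $A$ as $B_1,B_2,\dots$, each after those of its proper subsets that occur in the list. Put $\cH_n=\sigma(Y_A,T_{\ngeq A},Y_{B_1},\dots,Y_{B_n})$. Then
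\[
\sigma(Y_{<B_n})\subseteq\cH_{n-1}\subseteq\cH_{n-1}\vee\sigma(T_A)\subseteq\sigma(T_{\ngeq B_n}).
\]
By \eqref{eq:kernel} at $B_n$, we have $T_A\ind Y_{B_n}\mid\cH_{n-1}$. The chain rule for conditional independence yields \eqref{eq:sufficient}. An event in $\cJ_A(Y)$ is therefore independent of itself given $(Y_A,T_{<A})$, which proves the last assertion.
\end{proof}

The second proposition is the main construction. It couples two arrays inside a Markov array that has no more latent information than the two need separately.

\begin{prop}\label{prop:joint}
Let $M$ be the hierarchy of $(G,K)$. Let $Y^1,Y^2$ be exchangeable arrays whose supports are cells, with a common subarray that contains a frame. Then there is a Markov array $T$ whose supports are cells and which has the following properties. It contains subarrays with the laws of $Y^1$ and $Y^2$, again denoted $Y^1,Y^2$, which share that common subarray. For every cell $A$,
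\begin{equation}\label{eq:joint}
\sigma(T_{\le A})=\cJ_A(Y^1)\vee\cJ_A(Y^2).
\end{equation}
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\hat X=(X,R)$. Adjoining a local function to $Y$ changes none of the $\sigma$-fields $\sigma(Y_{\le A})$, so it preserves the Markov property.

(a) Apply Proposition \ref{prop:joint} with $Y^1=Y^2=\hat X$. By \eqref{eq:joint}, $T_A$ is a function of $(\hat X,T_{\ngeq A})$. Reindex $T$ by $I_K^G$ using Lemma \ref{lem:recode}. The transfer theorem realizes the result together with the given $\hat X$.

(b) Apply Proposition \ref{prop:joint} with $Y^1=(\hat X,Y)$ and $Y^2=(\hat X,S)$. Both are Markov, so $\cJ_A(Y^k)=\sigma(Y^k_A,T_{<A})$. Since $S$ is reduced,
\[
\sigma(S_A)\subseteq\sigma(T_{\le A})\cap\sigma(\hat X,S_{\ngeq A})\subseteq\cJ_A(Y^1).
\]
Hence $\cJ_A(Y^2)\subseteq\cJ_A(Y^1)$, and \eqref{eq:joint} becomes $\sigma(T_{\le A})=\sigma(Y^1_A,T_{<A})$. By induction on $|A|$, we get $\sigma(T_{\le A})=\sigma(Y_{\le A})$. In this coupling, therefore, $S$ is a local function of $Y$. The pair $(\hat X,Y)$ has its original law, so the same function of the original $Y$ is the required $S'$. The conditional independence is \eqref{eq:kernel}.

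(c) Apply Corollary \ref{cor:sufficient} to the subarray $(\hat X,S')$ of $T=(\hat X,S',Y)$. Since $Y$ is reduced,
\[
\sigma(Y_A)\subseteq\cJ_A(\hat X,S')=\sigma(S'_{\le A},Y_{<A}).
\]
By induction on $|A|$, $Y_{\le A}$ is a function of $S'_{\le A}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lee}]
The array $R$ is Markov. By \eqref{eq:kernel}, $R_A$ is independent of $S_{\ngeq A}$. For a representative $\rho:C\to A$, list the entries of $S_{\le A}$ as $S_{\rho\circ\gamma}$, where $\gamma$ runs over the embeddings of members of $\cA_G$ into $C$. Let $S^\rho_=$ and $S^\rho_<$ be the parts of this list with $\gamma$ surjective and not surjective. On the event $R_A=\rho$, the conditional law of $S^\rho_=$ given $S^\rho_<$ depends only on $C$, by exchangeability. Realize it by a function $g_C$ of $S^\rho_<$ and a uniform variable.

Take independent uniform variables $V_A$, independent of $R$. The recursion
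\[
S^{R_A}_==g_C\big(S^{R_A}_<,V_A\big)
\]
produces an array with the same kernels as $(R,S)$, hence with the same law (Lemma \ref{lem:recursion}). The recursion is equivariant, so a copy of $X$ is a local function of $(R,V)$.

A copy of $(R,V)$ is in turn a local function of independent uniform variables $U_A$. Split $U_A$ into three independent uniform variables $a_A,b_A,V_A$. The numbers $a_{\dn x}$ order the points of $A$, and so order its representatives lexicographically. Use $b_A$ to select one uniformly. Since $\Aut(M)$ is transitive on $\N_K^G$, we obtain \eqref{eq:lee} in law with a single $f$, and then almost surely by transfer.

For the last assertion, apply Theorem \ref{thm:main}(b) to the model $(R,U)$ of $(X,R)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
We use the data processing inequality, the identity $I(\xi;\xi)=H(\xi)$, and the continuity of mutual information along increasing $\sigma$-fields \cite{Pin64}, all applied to conditional laws.

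By Proposition \ref{prop:shell}, the conditional laws of $X$ given $X_{\ngeq A}$ and given $Y_{\ngeq A}$ agree. So we may condition on $Y_{\ngeq A}$ in the definition of $h_A(X)$. If $B\cap B'=A$, then $X_{\le B}$ and $X_{\le B'}$ are independent given $(Y_A,Y_{\ngeq A})$, by Lemma \ref{lem:recursion}. Hence
\[
h_A(X)\le H(Y_A\mid Y_{\ngeq A})=H(Y_A\mid Y_{<A}).
\]

Suppose that $Y$ is reduced. Number each class of siblings by $\N$. Let $L$ consist of the $x$ for which all points of $\dn x\setminus A$ have even numbers, and define $L'$ in the same way with odd numbers. These sets are full, and $L\cap L'=A$. Using isomorphisms $M\to L$ and $M\to L'$ that fix $A$, we see that $Y_A$ is a function of $(X_{\le L},Y_{\ngeq A})$ and also of $(X_{\le L'},Y_{\ngeq A})$. Therefore
\[
h_A(X)\ge I(X_{\le L};X_{\le L'}\mid Y_{\ngeq A})\ge H(Y_A\mid Y_{\ngeq A}).
\]

The same argument applies to $(X,R)$ and $S$. Mutual information is additive for independent systems, and $I(R_{\le B};R_{\le B'}\mid R_{\ngeq A})=H(R_A)=\log|\Aut(A)|$. This gives the last formula.
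\end{proof}

\section{Proof of Proposition \ref{prop:shell}}\label{sec:box}

For $\phi=F(T)$ and $\tau\in\Aut(M)$, write $\tau\phi=F((T_{\tau i})_i)$. If $\phi$ is a function of $T_{\le B}$ with $B$ finite and closed, then $\tau\phi$ depends only on $\tau|_B$. Thus $e\phi$ is defined for every embedding $e:B\to M$.

Let $a_1,\dots,a_r$ be the maximal points of $A$, and let $B\supseteq A$ be finite and closed. For $x\in B$, put $J(x)=\{j:a_j\le x\}$. Consider the pairs $(x,t)$ with $x\in B$ and $t\in\{0,1,2,\dots\}^{J(x)}$. Give $(x,t)$ the color of $x$, and let $(x,t)\le(y,t')$ if $x\le y$ and $t'$ extends $t$. Then $\dn(x,t)$ is isomorphic to $\dn x$. By Lemma \ref{lem:extend}, we can embed this poset in any full set containing $B$, with $(x,0)$ sent to $x$. We obtain embeddings
\[
e_t:B\to M,\qquad e_t(x)=(x,t|_{J(x)}),\qquad t\in\{0,1,2,\dots\}^r.
\]
Here $e_0$ is the identity, and $e_t(B)$ does not contain $A$ when $t\ne0$. For a bounded real function $\phi$ of $T_{\le B}$, put
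\[
\Box(\phi)=\E\prod_{\omega\in\{0,1\}^r}e_\omega\phi.
\]
By exchangeability, this does not depend on the chosen embedding and is unchanged when $B$ is enlarged. It is a version of the box norm used in \cite{Gow07}.

Let $B_j=\{x\in B:a_j\nleq x\}$. A \textbf{test product} is a variable $\chi=\chi_1\cdots\chi_r$, where $|\chi_j|\le1$ and $\chi_j$ is a function of $T_{\le B_j}$, for some $B$. A closed subset of $B$ that does not contain $A$ lies in some $B_j$. Hence test products span a dense subspace of $L^2(\sigma(T_{\ngeq A}))$.

\begin{lem}\label{lem:box}
Every test product $\chi$ satisfies $|\E[\phi\chi]|^{2^r}\le|\Box(\phi)|$.
\end{lem}

\begin{proof}
For $r=0$ the two sides are equal. Let $r\ge1$, and use the same $B$ for $\phi$ and $\chi$. The variable $e_t\chi_j$ does not depend on $t_j$. Applying the Cauchy--Schwarz inequality once in each coordinate gives, pointwise,
\[
\Big|\avg_{t}\ e_t\phi\prod_je_t\chi_j\Big|^{2^r}\le\avg_{t^0,t^1}\prod_{\omega\in\{0,1\}^r}e_{(t_1^{\omega_1},\dots,t_r^{\omega_r})}\phi,
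\]
where $t,t^0,t^1$ range over $\{0,\dots,n-1\}^r$. By Jensen's inequality, the left side has expectation at least $|\E[\phi\chi]|^{2^r}$. A term on the right with $t_j^0\ne t_j^1$ for all $j$ has expectation $\Box(\phi)$. The other terms form a fraction at most $r/n$. Let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:shell}]
Let $\cG=\sigma((X_{\le L})_{\ngeq A})$. For a function $\phi_0$ of $X_{\le L}$ with values in $[0,1]$, put $\phi=\phi_0-\E[\phi_0\mid\cG]$. For finite closed $B$ with $A\subseteq B\subseteq L$, let $\phi_B=\E[\phi\mid X_{\le B}]$. Choose the $e_t$ with images in $L$. Then $D=\prod_{\omega\ne0}e_\omega\phi_B$ is $\cG$-measurable and $|D|\le1$, so
\[
|\Box(\phi_B)|=|\E[(\phi_B-\phi)D]|\le\E|\phi_B-\phi|.
\]
The right side tends to zero as $B$ increases to $L$. By Lemma \ref{lem:box}, $\phi$ is orthogonal to every test product. Hence $\E[\phi_0\mid T_{\ngeq A}]=\E[\phi_0\mid\cG]$.
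\end{proof}

\section{Proof of Proposition \ref{prop:joint}}

As in the classical proofs \cite{Ald81,Kal05}, we set aside part of the index set as a reservoir. Let $M$ be any hierarchy, and number each class of siblings by $\N$. Call $x$ \textbf{marked} if all points of $\dn x$ have even numbers. Let $M^+$ be the set of marked points. For finite closed $A\subseteq M^+$, put
\[
L_A=\{x\in M:\dn x\cap M^+\subseteq A\}.
\]
Even siblings show that $M^+$ is full, and odd siblings show that $L_A$ is full.

The \textbf{block} $Y^{(A)}$ of an array consists of the entries with $s(i)\cap M^+=A$. Let $Y^{(<A)}$ be the family of blocks at proper closed subsets of $A$. Then $Y_{\le L_A}=(Y^{(<A)},Y^{(A)})$. For a subarray $X$ of an exchangeable array $Y$, Proposition \ref{prop:shell} gives
\begin{equation}\label{eq:blocks}
X^{(A)}\ind Y_{\ngeq A}\mid X^{(<A)}.
\end{equation}

We first obtain \eqref{eq:joint} at the empty set. We then repeat this step over each marked cell, and finally discard the unmarked points.

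\begin{lem}\label{lem:root}
Let $Q^1,Q^2$ be subarrays of an exchangeable array $Q$ on a hierarchy. There is a Markov array $T$, whose index set contains that of $Q$, in which $Q^1$ and $Q^2$ each keep their law and
\[
\sigma(T_\emptyset)=\bigvee_{k=1,2}\big(\sigma(T_\emptyset)\cap\sigma(Q^k)\big).
\]
The joint law of $Q^1$ and $Q^2$ need not be kept.
\end{lem}

\begin{proof}
Extend each $\tau\in\Aut(M^+)$ to $M$ by recursion on $|\dn x|$: send an unmarked point $x$ to the point $y$ with the same color and number and with $\partial y=\tau(\partial x)$. This defines a homomorphism into $\Aut(M)$. If $\tau$ fixes $A$ pointwise, its extension fixes $L_A$ pointwise. So $Q$ is an exchangeable array on $M^+$, with supports $s(i)\cap M^+$. As such it is Markov, by \eqref{eq:blocks}. Its subarray $Q_{\le M^+}$ is a copy of $Q$. Identifying $M^+$ with $M$, we conclude that $Q$ is a subarray of a Markov array $T'$.

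Generate $T'$ by the recursion of Lemma \ref{lem:recursion}, and let $\mu_t$ be the law obtained from the initial value $T'_\emptyset=t$. Exchangeability is a countable set of conditions, one for each embedding of a finite closed set. Hence $\mu_t$ is exchangeable for all $t$ in a Borel set $\Omega_0$ of full measure. Let $\eta_k(t)$ be the law of $Q^k$ under $\mu_t$, put $\eta=(\eta_1,\eta_2)$, and let $\zeta=\eta(T'_\emptyset)$.

There is a measurable $g$ with $(\zeta,T'_\emptyset)\eqd(\zeta,g(\zeta,V))$, where $V$ is uniform and independent of $\zeta$. By Fubini's theorem, we can fix $v$ such that almost surely
\[
g(\zeta,v)\in\Omega_0,\qquad\eta(g(\zeta,v))=\zeta.
\]
Run the recursion from $T_\emptyset=g(\zeta,v)$. The resulting $T$ is exchangeable and Markov. The conditional law of $Q^k$ given $T_\emptyset$ is the $k$th component of $\zeta=\eta(T_\emptyset)$, so $Q^k$ keeps its law. By Lemma \ref{lem:average}(b), this component is also a function of $Q^k$. The two components determine $T_\emptyset$.
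\end{proof}

From now on $M$ is the hierarchy of $(G,K)$. Let $M^*$ be $M$ with the marks added to the colors. It is again a hierarchy. Write $X$ for the common subarray of $Y^1,Y^2$, and $R$ for the frame it contains.

\begin{lem}\label{lem:marked}
There is a Markov array $T$ on $M^*$ that contains copies of $Y^1,Y^2$ sharing $X$ and satisfies \eqref{eq:joint} for every cell $A\subseteq M^+$. The marked part of each of its supports is a cell.
\end{lem}

\begin{proof}
We take $T=(Y^1,Y^2,W)$, where $W$ has a $[0,1]$-valued entry for each enumeration of a finite closed set whose marked part is a cell. We construct the law of the blocks $T^{(A)}$ by induction on $n=|A|$. Suppose that the blocks with $|A|<n$ have been constructed so that:
\begin{itemize}
\item[(i)] their joint law is invariant under $\Aut(M^*)$;
\item[(ii)] their entries satisfy \eqref{eq:markov};
\item[(iii)] for each $k$, the entries of $Y^k$ among them have the prescribed joint law;
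\item[(iv)] for each such $A$, $\ \sigma(T_{\le A})=\bigvee_k\big(\sigma(T_{\le A})\cap\sigma(T^{(<A)},Y^{k,(A)})\big)$.
\end{itemize}
For $n=0$ nothing is assumed. For $n=|G|+1$ these conditions prove the lemma.

\emph{Step 1: a first coupling.} Let $A$ be a marked cell of size $n$, and put $Z=T^{(<A)}$. Given $Z$, draw $X^{(A)}$ from its prescribed conditional law given $X^{(<A)}$. Then, independently for $k=1,2$, draw the rest of $Y^{k,(A)}$ from its prescribed conditional law given $(X^{(A)},Y^{k,(<A)})$. By (iii) and \eqref{eq:blocks},
\begin{equation}\label{eq:rightkernel}
\text{given $Z$, the block $Y^{k,(A)}$ has its prescribed law given $Y^{k,(<A)}$.}
\end{equation}
Put $Q^k=(Z,Y^{k,(A)})$, and let $\lambda_A$ be the law of their union $Q$. By (i) and the almost sure uniqueness of conditional laws, each $\tau\in\Aut(M^*)$ carries $\lambda_A$ to $\lambda_{\tau A}$.

\emph{Step 2: the latent variable at $A$.} Choose one $A$ from each isomorphism class. Regard $Q$ as an array on the hierarchy $L_A/A$ of Lemma \ref{lem:extend}(c), with supports $s(i)\setminus A$. It is exchangeable, since an embedding between closed subsets of $L_A$ that fixes $A$ preserves marks. Apply Lemma \ref{lem:root}. By Lemma \ref{lem:recode}, the added entries can be indexed by enumerations of finite closed subsets of $L_A/A$. They define $W^{(A)}$, if we let each index of $W^{(A)}$ stand for the enumeration obtained by deleting the points of $A$.

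We now have a law $\nu$ for $T_{\le L_A}$ that is exchangeable and Markov on $L_A/A$. Under $\nu$, each $Q^k$ has the same law as under $\lambda_A$. The entries with empty support in $L_A/A$ are those of $T_{\le A}$, so (iv) holds.

\emph{Step 3: restoring the symmetry.} Fix a representative $\rho$ of $A$. The event $R_A=\rho$ has probability $1/|\Aut(A)|$. The law $\nu(\,\cdot\mid R_A=\rho)$ is invariant under the automorphisms of $M^*$ that fix $A$ pointwise. Hence its image under $\tau\in\Aut(M^*)$ depends only on $\tau|_A$. For each marked cell $A'$ isomorphic to $A$, let $\nu_{A'}$ be the average of these images over all isomorphisms $A\to A'$. Then every $\tau$ carries $\nu_{A'}$ to $\nu_{\tau A'}$.

The $Q^k$-marginal of the image under $\tau$ is that of $\lambda_{A'}(\,\cdot\mid R_{A'}=\tau\rho)$. The index $\tau\rho$ runs once through the representatives of $A'$. So $\nu_{A'}$ and $\lambda_{A'}$ have the same $Q^k$-marginals. In particular, the law of $T^{(<A')}$ and \eqref{eq:rightkernel} are preserved. The components of the mixture $\nu_{A'}$ are distinguished by $R_{A'}$, which belongs to $T_{\le A'}$ and to both $Q^k$. Therefore $\nu_{A'}$ is still Markov on $L_{A'}/A'$ and still satisfies (iv).

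\emph{Step 4: the Markov property for the original supports.} Let $A$ be any marked cell of size $n$, and work under $\nu_A$. By (ii), $Z$ is generated by a recursion as in Lemma \ref{lem:recursion}. Grouping its supports $D$ according to $D\setminus A$ shows that $Z$ is also Markov on $L_A/A$. Let $B$ be finite and closed with $A\subseteq B\subseteq L_A$, and apply \eqref{eq:sufficient} on $L_A/A$ to the subarray $Z$ at the set $B\setminus A$.

The conditioning entries are those whose original support $D$ satisfies either $D\cup A\subsetneq B$, or $D\cup A=B$ and $D\not\supseteq A$. These are exactly the entries of $T_{<B}$. An entry with $D\not\supseteq B$ either belongs to $Z$ or has $D\setminus A\not\supseteq B\setminus A$. We conclude that
\[
T_B\ind(T_{\le L_A})_{\ngeq B}\mid T_{<B}.
\]
Thus, given $Z$, the block $T^{(A)}$ can be generated by equations $T_B=g_B(T_{<B},U_B)$ with new independent uniform variables.

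\emph{Step 5: gluing.} Given all smaller blocks, draw the blocks $T^{(A)}$ with $|A|=n$ independently, each from $\nu_A(\,\cdot\mid T^{(<A)})$. Step 3 gives (i) and (iv). Step 4 and Lemma \ref{lem:recursion} give (ii). Under the prescribed law of $Y^k$, \eqref{eq:blocks} shows that its blocks of size $n$ are independent given the smaller ones, and that the conditional law of $Y^{k,(A)}$ depends only on $Y^{k,(<A)}$. Together with \eqref{eq:rightkernel}, this gives (iii).
\end{proof}

Condition (iv) recovers $T_{\le A}$ with the help of entries at unmarked points. The array $T$ need not be exchangeable on $M$, so we must still show that the marked points are enough. A superscript $+$ denotes restriction to $M^+$.

\begin{lem}\label{lem:restrict}
Let $T$ be a Markov array on $M^*$, and let $Y$ be a subarray that is exchangeable on $M$. For every finite closed $A\subseteq M^+$,
\[
\cJ_A(Y)\subseteq\sigma(Y^+,T^+_{\ngeq A}).
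\]
\end{lem}

\begin{proof}
Let $\psi_0$ be bounded and $\cJ_A(Y)$-measurable, and put
\[
\psi=\psi_0-\E[\psi_0\mid Y^+,T^+_{\ngeq A}].
\]
This variable is invariant under the pointwise stabilizer of $A$ in $\Aut(M^*)$. By Lemma \ref{lem:average}(a), it is a function of $T_{\le A}$. It is also a function of $(Y,T_{\ngeq A})$. We show that $\psi=0$.

Let $\phi$ be a bounded function of $Y_{\le B}$, with $B\supseteq A$ finite and closed. Construct the embeddings $e_\omega$ of Section \ref{sec:box} in $M^*$, and put
\[
A'=\bigcup_\omega e_\omega(A),\quad B'=\bigcup_\omega e_\omega(B),\quad\Psi=\prod_\omega e_\omega\psi,\quad\Phi=\prod_\omega e_\omega\phi.
\]
Then $A'\subseteq M^+$. For $\omega\ne0$, the factor $e_\omega\psi$ is a function of $T^+_{\ngeq A}$. Hence $\E[\Psi\mid Y^+]=0$.

By Lemma \ref{lem:extend}, we can choose embeddings $p_n,q_n$ of $B'$ that fix $A'$ and whose images meet pairwise in $A'$, with $p_n$ preserving marks and $q_n$ mapping into $M^+$. The $q_n$ are only required to preserve the colors of $M$. Put $\Delta_n=p_n\Phi-q_n\Phi$. Exchanging $p_n(B')$ with $q_n(B')$, while fixing $p_m(B')$ and $q_m(B')$ for some $m\ne n$, is an embedding in $M$. Since $Y$ is exchangeable on $M$, it follows that $\E[\Delta_n\Delta_m]=0$.

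We have $\E[\Psi\,p_n\Phi]=\E[\Psi\Phi]$ because $T$ is exchangeable on $M^*$, and $\E[\Psi\,q_n\Phi]=0$ because $q_n\Phi$ is a function of $Y^+$. So $\Psi$ has the same inner product $\E[\Psi\Phi]$ with every term of a bounded orthogonal sequence. By Bessel's inequality,
\[
\Box(\psi\phi)=\E[\Psi\Phi]=0.
\]
Lemma \ref{lem:box}, applied on $M^*$, gives $\E[\psi\phi\chi]=0$ for every test product $\chi$. The products $\phi\chi$ span a dense subspace of $L^2(\sigma(Y,T_{\ngeq A}))$, which contains $\psi$. Hence $\psi=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:joint}]
Take $T$ from Lemma \ref{lem:marked}. Its restriction $T^+$ is a Markov array on $M^+$ whose supports are cells. By Lemma \ref{lem:restrict} with $Y=Y^1$ and $Y=Y^2$, it still satisfies \eqref{eq:joint}. Transport it to $M$ by an isomorphism. The subarrays $(Y^k)^+$ become copies of $Y^k$.
\end{proof}

\appendix
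\section{Supplementary Lemmas}

We use without further reference the transfer theorem, the realization of a kernel by a function of a uniform variable, and the chain rule for conditional independence \cite[Chapters 3 and 6]{Kal02}. The remaining tools are collected here.

\begin{lem}\label{lem:extend}
Let $L,L'$ be full subsets of a hierarchy $M$.
\begin{itemize}
\item[(a)] Let $P$ be a countable colored poset in which each $\dn p$ is isomorphic to some $\dn x$, $x\in M$. Every embedding of a finite closed subset of $P$ into $L$ extends to $P$. The new images can be chosen outside any given finite set.
\item[(b)] Every isomorphism between finite closed subsets of $L$ and $L'$ extends to an isomorphism $L\to L'$.
\item[(c)] For finite closed $A\subseteq L$, let $L/A$ be the poset $L\setminus A$, with $\dn x\cap A$ added to the color of $x$. Then $L/A$ is a hierarchy. Its embeddings correspond to the embeddings in $L$ that fix $A$ pointwise.
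\end{itemize}
\end{lem}

\begin{proof}
For (a), add the points of $P$ one at a time, each after its predecessors. By the definition of a hierarchy and the fullness of $L$, there are infinitely many admissible images for each point. Choose one that is neither used nor forbidden. Alternating this step between $L$ and $L'$ gives (b). In (c), the new colors record the order relations with $A$. So an embedding in $L/A$, extended by the identity on $A$, is an embedding in $L$, and conversely. The same step then supplies infinitely many images for a further point.
\end{proof}

\begin{lem}\label{lem:recode}
For every exchangeable array $Y$ there is a $[0,1]$-valued array $Y'$, indexed by the enumerations of finite closed sets, such that $(Y,Y')$ is exchangeable and $\sigma(Y'_A)=\sigma(Y_A)$ for all $A$. If the supports of $Y$ are cells, one may use the index set $I_K^G$ instead.
\end{lem}

\begin{proof}
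Choose $\beta_0$ in each orbit of the new index set, and put $Y'_{\tau\beta_0}=(Y_{\tau i}:s(i)=s(\beta_0))$. This is well defined because the stabilizer of $\beta_0$ fixes $s(\beta_0)$ pointwise. Embed each value space in $[0,1]$.
\end{proof}

\begin{lem}\label{lem:recursion}
Let $(Y_B)$ be indexed by a family of finite closed sets that contains the closed subsets of its members. It satisfies \eqref{eq:markov} if and only if it has the law of the solution of a recursion
\[
Y_B=g_B(Y_{<B},U_B)
\]
with independent uniform $U_B$. Its law is then determined by the conditional laws of $Y_B$ given $Y_{<B}$. If $B_1,B_2,\dots$ meet pairwise in $A$, the $Y_{\le B_n}$ are independent given $Y_{\le A}$, and also given $(Y_A,Y_{\ngeq A})$.
\end{lem}

\begin{proof}
In the recursion, $Y_{\ngeq B}$ does not involve $U_B$, which gives \eqref{eq:markov}. Conversely, let $g_B$ realize the conditional law of $Y_B$ given $Y_{<B}$. Adding the closed subsets of a finite set in order of size shows that the finite-dimensional laws agree.

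Given $Y_{\le A}$, the family $Y_{\le B_n}$ depends only on the $U_D$ with $D\subseteq B_n$ and $D\not\subseteq A$. Given $(Y_A,Y_{\ngeq A})$, it depends only on those with $A\subsetneq D\subseteq B_n$. In both cases these groups are disjoint and independent of the conditioning variables.
\end{proof}

\begin{lem}\label{lem:average}
Let $T$ be a Markov array, $A$ a finite closed set, and $\Gamma_A$ its pointwise stabilizer.
\begin{itemize}
\item[(a)] Every bounded $\Gamma_A$-invariant function of $T$ is a function of $T_{\le A}$.
\item[(b)] If $Q$ is the restriction of $T$ to a $\Gamma_A$-invariant set of indices, the conditional law of $Q$ given $T_{\le A}$ is a function of $Q$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\phi$ be a bounded function of $T_{\le B}$, with $B\supseteq A$ finite and closed. Choose $\tau_n\in\Gamma_A$ such that the $\tau_nB$ meet pairwise in $A$. Given $T_{\le A}$, the $\tau_n\phi$ are i.i.d., so their averages converge in $L^2$ to $\E[\phi\mid T_{\le A}]$. Taking for $\phi$ a countable determining class of functions of $Q$ proves (b). If an invariant variable is within $\varepsilon$ of $\phi$ in $L^2$, it is within $\varepsilon$ of each average, hence of $\E[\phi\mid T_{\le A}]$. This proves (a).
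\end{proof}

\begin{remark}
For a model $S$ of $X$, call two values of $S_{\le A}$ \emph{twins} if they give the same conditional law to $(X,S_{\ngeq A})$. Then $S$ is reduced exactly when, for every $A$, there are no twins outside a null set. One direction is immediate. The other follows from (b), because an injective Borel map has a Borel inverse.
\end{remark}

\section{Proof of Lemma \ref{lem:dictionary}}\label{app:dictionary}

Write $c(v)$ for the color of $v$. Build $M$ by recursion on $|C_v|$. For each closed set $P$ already constructed that is isomorphic to $\partial v$, and each $n\in\N$, add a point $x=(P,c(v),n)$ with $\partial x=P$, color $c(v)$ and label $n$. Vertices of the same color give the same points. The result is a hierarchy.

To an embedding $e:C\to M$ attach its label function $\alpha\in\N^C$. It determines $e$ through
\begin{equation}\label{eq:labels}
e(v)=\big(e(\partial v),c(v),\alpha(v)\big).
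\end{equation}
Let $e,e'$ be embeddings with label functions $\alpha,\alpha'$. We claim that $e(v)=e'(w)$ if and only if some $\kappa:C_v\to C_w$ in $K$ sends $\alpha|_{C_v}$ to $\alpha'|_{C_w}$. If the points agree, take $\kappa=(e')^{-1}e|_{C_v}$, which preserves colors and so belongs to $K$. Conversely, given $\kappa$, the embeddings $e'\kappa$ and $e|_{C_v}$ have the same labels and hence coincide.

Taking $e'=e$ in the converse shows that $\alpha\in\N_K^C$. Now start with $\alpha\in\N_K^C$, and define $e$ by \eqref{eq:labels}, one vertex at a time. The map is an embedding as long as it is injective. At a first coincidence $e(v)=e(w)$, the claim, applied to $e|_{C_v}$ and $e|_{C_w}$, would contradict $\alpha\in\N_K^C$. This identifies $\N_K^C$ with the embeddings of $C$. The claim also shows that indices are equivalent exactly when their images agree.

Finally, the $G$-permutations are the maps
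\[
(\tau\alpha)(v)=\tau_{v,\alpha|_{\partial v}}(\alpha(v)),
\]
where the $\tau_{v,\gamma}$, for $v\in G$ and $\gamma\in\N^{\partial v}$, are arbitrary permutations of $\N$ \cite[Proposition 2.1]{Jun26}. Such a map is $K$-commuting if and only if $\tau_{w,\gamma\circ\kappa^{-1}}=\tau_{v,\gamma}$ for all $\kappa:C_v\to C_w$ in $K$ and $\gamma\in\N_K^{\partial v}$. Equivalently, for these $\gamma$, the permutation $\tau_{v,\gamma}=\pi_{P,c}$ depends only on the image $P$ of $\gamma$ and the color $c$ of $v$. Every family $(\pi_{P,c})$ defines an automorphism of $M$ by the recursion
\[
\varphi(P,c,n)=\big(\varphi(P),c,\pi_{P,c}(n)\big),
\]
and every automorphism arises in this way. By \eqref{eq:labels}, $\tau$ and $\varphi$ act identically on $I_K^G$. \qed

\end{document}
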